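# THE CONDITIONING OF A RANDOMLY MODIFIED MODEL WITH RANK DEFECTS IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ge and Xia remove the singularity of a convex minimization problem by adding to the objective its curvature along a null vector of the Hessian, and in their experiment this vector is generated at random. We ask how much curvature a random null vector supplies. Let the objective be convex and \(C^4\), with rank defect \(s\) at the minimizer, and let its fourth derivative be at least \(\alpha>0\) along every unit null vector. For a Gaussian choice of the data and a normalized null vector, the added term has curvature at least \(c\alpha\delta^2/s^3\) on the whole null space, with probability at least \(1-\delta\).

The main theorem concerns an arbitrary convex polynomial of degree at most \(m\) in \(s\) variables, at a standard Gaussian point. For any \(a,t>0\), except with probability \(C_m st\), its curvature exceeds \(at^{m-2}\) simultaneously in all unit directions in which its part of degree \(m\) is at least \(a\). This probability is optimal in both \(s\) and \(t\). For the bound in terms of \(\alpha\) alone, the best power of \(s\) is shown to lie between 2 and 3.

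2020 Mathematics Subject Classification: 90C25, 65F35, 60B20.

Keywords and phrases: convex function, rank defect, modified model, condition number, convex polynomial, small ball probability.

## 1. Introduction

We consider the minimization of a smooth convex function \(f\) of \(n\) variables whose Hessian at the minimizer \(x^*\) has rank \(n-s\), with \(0<s<n\). Newton and quasi-Newton methods generally lose their superlinear convergence on such problems. Tensor methods [9] respond by enlarging the local model. Adaptive gradient methods converge nearly linearly under fourth-order growth [3]. Ge and Xia [5], and Ge, Xia and Guo [6], change the objective instead. In [5], the BFGS method is applied to an approximation of

\[
f(x)+\lambda\,\mu(x)^T\nabla^2f(x)\mu(x),\qquad (\nabla^2f(x)+PP^T)\mu(x)=Pq. \tag{1.1}
\]

Here \(\mu=\mu(x^*)\) belongs to the null space \(N\) of \(\nabla^2f(x^*)\). The Hessian of (1.1) at \(x^*\) is nonsingular precisely when

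\[
f^{(4)}(x^*)[\mu,\mu,v,v]>0\qquad\text{for all } v\in N\setminus\{0\}. \tag{1.2}
\]

In [5], the existence of a \(q\) satisfying (1.2) is an assumption, while the numerical example draws \(P\) and \(q\) at random. This suggests a question: *does one random null vector supply a usable amount of curvature in all \(s\) singular directions at once?* The left side of (1.2) is the Hessian of a convex quartic form at \(\mu\). The question is therefore about the Hessian of a convex polynomial at a random point.

The closest result that we know is due to Slot, Steurer and Wiedmer [10]. They prove that a convex polynomial with no direction of linearity has a Hessian determinant that is not identically zero. This settles the qualitative question. For rational coefficients, they also obtain a point where the least eigenvalue is at least \(2^{-\mathrm{poly}(\ell)}\), where \(\ell\) is the encoding length.

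The Carbery–Wright inequality [2] controls (1.2) for each fixed \(v\). To treat all \(v\), one can apply it to the determinant. As the determinant has degree \(2s\), this gives the tail exponent \(1/(2s)\) and a guaranteed value that is exponentially small in \(s\). The bound for fixed \(v\) cannot simply be made uniform (Example 4.3).

We prove a polynomial bound with the optimal tail exponent \(1/2\). The main result, Theorem 3.2, treats all directions simultaneously for a convex polynomial of any degree. It needs no upper bound on the coefficients, and its dependence on the dimension is optimal. It follows from Theorem 3.1, which says that at a Gaussian point a convex polynomial has, with high probability, a property resembling self-concordance.

In Section 2, we compute the Hessian of the model. In Section 3, we prove the estimates. In Section 4, we give examples on their sharpness. Our conclusions about the model concern its Hessian at \(x^*\), and we make no claim about iteration counts.

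## 2. A Randomized Model

We write \(|\cdot|\) for the Euclidean norm and \(\|\cdot\|\) for operator norms. Put

\[
G=\nabla^2f(x^*),\qquad N=\operatorname{Null}(G),\qquad T=f^{(4)}(x^*),
\]

and abbreviate \(T[u,u,v,v]\) to \(T[u^2v^2]\). We use two assumptions.

**Assumption 1.** The function \(f\) is convex and \(C^4\) near its minimizer \(x^*\), and \(\dim N=s\), with \(0<s<n\).

**Assumption 2.** \(\alpha:=\min\{T[v^4]:v\in N,\ |v|=1\}>0\).

For \(v\in N\), the nonnegative function \(v^T\nabla^2f(x)v\) vanishes at \(x^*\). The optimality conditions for this function, together with polarization, give

\[
f'''(x^*)[v,v',y]=0,\qquad T[v^2y^2]\ge0\qquad (v,v'\in N,\ y\in\mathbb R^n), \tag{2.1}
\]

as in [5, (2.3)]. Hence

\[
Q(v)=\tfrac1{12}T[v^4],\qquad v\in N,
\]

is a nonnegative convex form, and \(v^T\nabla^2Q(\mu)v=T[\mu^2v^2]\).

Assumption 2 is necessary for (1.2). Indeed, if \(Q(v)=0\), then \(0\le Q(\mu+\tau v)\le\frac12Q(2\mu)\) for all real \(\tau\). This polynomial in \(\tau\) is thus constant, and \(T[\mu^2v^2]=0\) for every \(\mu\in N\).

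Let the columns of \(U\) be an orthonormal basis of \(N\). We use it to identify \(N\) with \(\mathbb R^s\). If \(P\in\mathbb R^{n\times s}\) and \(P^TU\) is nonsingular, then \(G+PP^T\) is positive definite. So \(\mu(x)\) is \(C^2\) near \(x^*\), and

\[
\mu(x^*)=U(P^TU)^{-1}q.
\]

We normalize this vector so that \(\lambda\) has a fixed scale.

**Algorithm 2.1 (construction of the model).** Choose \(\lambda>0\) and \(q\in\mathbb R^s\setminus\{0\}\).

**Step 1.** Draw \(P\in\mathbb R^{n\times s}\) with independent standard normal entries.

**Step 2.** Define \(\mu(x)\) by (1.1), and put \(\theta(x)=\mu(x)/|\mu(x)|\).

**Step 3.** Put \(h(x)=\theta(x)^T\nabla^2f(x)\theta(x)\) and \(\hat f=f+\lambda h\).

The matrix \(P^TU\) is standard Gaussian. It is almost surely nonsingular, and its law is invariant under right multiplication by orthogonal matrices. Thus \(\theta:=\theta(x^*)\) is uniformly distributed on the unit sphere of \(N\).

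Since \(h\ge0\) and \(h(x^*)=0\), the point \(x^*\) minimizes \(\hat f\), and \(K:=\nabla^2h(x^*)\succeq0\). The Hessian of \(\hat f\) at \(x^*\) equals that of (1.1) with the parameter \(\lambda/|\mu(x^*)|^2\).

To compute \(K\), fix \(y\in\mathbb R^n\). Let \(\dot\mu,\dot\theta\) be the derivatives at \(x^*\) in the direction \(y\), and let \(c=f'''(x^*)[\theta,y,\cdot]\). Since \(G\theta=0\),

\[
y^TKy=T[\theta^2y^2]+4c^T\dot\theta+2\dot\theta^TG\dot\theta .
\]

Differentiating the equation for \(\mu\) gives \((G+PP^T)\dot\mu=-|\mu|c\). By (2.1), \(U^Tc=0\), so multiplication by \(U^T\) yields \(P^T\dot\mu=0\). Consequently \(G\dot\theta=-c\), and

\[
y^TKy=T[\theta^2y^2]-2c^TG^+c,
\]

where \(G^+\) is the pseudoinverse. If \(y\in N\), then \(c=0\) by (2.1). With \(\beta=\|T\|\), we conclude that

\[
0\preceq K\preceq\beta I,\qquad v^TKv=T[\theta^2v^2]\quad(v\in N). \tag{2.2}
\]

The quantity to be estimated is therefore

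\[
\gamma=\min\{T[\theta^2v^2]:v\in N,\ |v|=1\}.
\]

## 3. Conditioning Analysis

In this section \(m\ge4\) is even, \(F\) is a convex polynomial on \(\mathbb R^s\) of degree at most \(m\), and \(F_m\) is its homogeneous part of degree \(m\). Put

\[
H(x)=\nabla^2F(x),\qquad D_x(u)=F(x+u)-F(x)-\nabla F(x)^Tu,\qquad d=(m-2)s .
\]

For \(\eta>0\), put

\[
R_\eta(x)=\eta\,(H(x)+\eta I)^{-1},
\]

so that \(0\preceq R_\eta(x)\preceq I\) for real \(x\).

The letter \(g\) denotes a standard Gaussian vector in \(\mathbb R^s\). The vector \(W\in\mathbb C^s\) and the scalar \(\zeta\in\mathbb C\) have independent standard Gaussian real and imaginary parts, and are independent of \(g\).

We begin with four lemmas. The first adapts the rotation argument of Kane [7] to complex angles. Its scalar case is related to volume estimates for tubes around algebraic sets [8], but we also need it for matrices.

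**Lemma 3.1.** *Let \(\Phi\) be a nonzero polynomial map of degree at most \(d\) from \(\mathbb C^s\) to a finite-dimensional complex normed space. Let \(\psi=\log\|\Phi\|\) and \(r>0\). For real \(x\) with \(\Phi(x)\neq0\), put*

\[
J(x)=\mathbb E\,\psi(x+rW)-\psi(x).
\]

*Then \(\mathbb E J(g)\le dr\), and for every real unit vector \(e\),*

\[
J(x)\ge\mathbb E\,\psi(x+r\zeta e)-\psi(x)\ge0. \tag{3.1}
\]

**Proof.** The logarithm of the norm of a holomorphic map is subharmonic on each complex line, or identically \(-\infty\) there. Also, \(\psi\) lies between the logarithm of the modulus of a nonzero scalar polynomial and \(C+d\log(1+|z|)\). It is therefore integrable for nondegenerate Gaussian laws on \(\mathbb R^s\) and on \(\mathbb C^s\).

Write \(W=\zeta e+W'\) with \(e^TW'=0\). Then \(W'\) is independent of \(\zeta\), and its law is invariant under multiplication by complex numbers of modulus one. The submean inequality, applied first to \(W'\) and then to \(\zeta\), gives (3.1).

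Let \(g'\) be an independent copy of \(g\), and define \(b\) by \(\sinh b=r\). Then \(g+rW\) has the law of \(g\cosh b+ig'\sinh b\). For fixed \(g,g'\), there is a vector-valued polynomial \(\Psi\) such that

\[
\Phi(g\cos\omega+g'\sin\omega)=\exp(-id\omega)\,\Psi(\exp(i\omega)),\qquad\omega\in\mathbb C.
\]

At \(\omega=\phi+ib\), the argument of \(\Phi\) equals \(g_\phi\cosh b+ig'_\phi\sinh b\), where

\[
g_\phi=g\cos\phi+g'\sin\phi,\qquad g'_\phi=-g\sin\phi+g'\cos\phi .
\]

The circular means of \(\log\|\Psi\|\) are nondecreasing in the radius. Hence

\[
\frac1{2\pi}\int_0^{2\pi}\psi(g_\phi\cosh b+ig'_\phi\sinh b)\,d\phi\le db+\frac1{2\pi}\int_0^{2\pi}\psi(g_\phi)\,d\phi .
\]

The pair \((g_\phi,g'_\phi)\) has the law of \((g,g')\). Taking expectations gives \(\mathbb EJ(g)\le db\le dr\). ∎

We shall combine (3.1) with Jensen's formula. Let \(p\) be a polynomial in one variable with \(p(0)\ne0\) and zeros \(\zeta_j\). Suppose that \(k\) of them, counted with multiplicity, have modulus at most \(1/2\). Since \(\mathbb E\log|\zeta|=(\log2-0.577\ldots)/2>0\), we have

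\[
\mathbb E\log|p(\zeta)|-\log|p(0)|=\sum_j\mathbb E\log^+\frac{|\zeta|}{|\zeta_j|}\ge k\log2. \tag{3.2}
\]

**Lemma 3.2.** *For \(\eta,r>0\) and \(0<\kappa\le1\),*

\[
\mathbb P\Big\{\max_{|y-g|\le r}\|R_\eta(y)-R_\eta(g)\|>\kappa\Big\}\le\frac{720\,dr}{\kappa}.
\]

**Proof.** Let \(p=\det(H+\eta I)\). Apply Lemma 3.1, with radius \(\rho=12r/\kappa\), to

\[
\Phi=\big(p,\ \eta\operatorname{adj}(H+\eta I)\big).
\]

As norm, take the larger of the modulus of the first component and the operator norm of the second. Then \(\psi=\log|p|+\log^+\|R_\eta\|\) wherever \(p\ne0\), and \(\psi=\log p\) at real points. By Markov's inequality, \(J(g)<1/60\) except with probability \(60d\rho=720dr/\kappa\).

Fix \(x\) with \(J(x)<1/60\) and a real unit vector \(e\). Write \(R(z)=R_\eta(x+\rho ze)\) for \(z\in\mathbb C\). By (3.1) and (3.2), the polynomial \(p(x+\rho ze)\) has no zero in \(|z|\le1/2\), and

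\[
\mathbb E\log^+\|R(\zeta)\|<1/60 .
\]

Thus \(\log^+\|R\|\) is subharmonic on that disc, where the density of \(\zeta\) is at least \(\exp(-1/8)/(2\pi)\). For \(|z|\le1/4\), averaging over the disc of radius \(1/4\) about \(z\) gives

\[
\log^+\|R(z)\|\le\frac{32\exp(1/8)}{60}<\log2 .
\]

Hence \(\|R(z)-R(0)\|\le3\) for \(|z|\le1/4\). The Schwarz lemma gives \(\|R(z)-R(0)\|\le12|z|\), which is at most \(\kappa\) when \(\rho|z|\le r\). Since \(e\) was arbitrary, the lemma follows. ∎

The next lemma is elementary. For the quadratic term, a version with an explicit constant is in [1].

**Lemma 3.3.** *There is a constant \(A\ge1\), depending only on \(m\), such that for all \(x,u\) and all \(L\ge1\),*

\[
u^TH(x)u\le2A\,D_x(u),\qquad F_m(u)\le A\,D_x(u), \tag{3.3}
\]

\[
D_x(u)\le\tfrac12u^TH(x)u+AL^{-3}D_x(Lu). \tag{3.4}
\]

**Proof.** Write \(D_x(\tau u)=\sum_{k=2}^ma_k\tau^k\), so that \(a_2=\frac12u^TH(x)u\) and \(a_m=F_m(u)\). By convexity, this polynomial lies between \(0\) and \(D_x(u)\) on \([0,1]\). Equivalence of norms on polynomials of degree at most \(m\) gives \(\sum|a_k|\le AD_x(u)\), and (3.3) follows. The same inequality for \(Lu\) reads \(\sum|a_k|L^k\le AD_x(Lu)\), which gives (3.4). ∎

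Lemma 3.2 does not use the fact that \(H\) is a Hessian. The next lemma does. It shows that, where \(R_\eta\) is nearly constant, a vector of small curvature is close to a vector along which \(F\) stays near its tangent plane.

**Lemma 3.4.** *Suppose that*

\[
w^TH(x)w\le\kappa^2\eta|w|^2,\qquad \|R_\eta(y)-R_\eta(x)\|\le\kappa^2\quad\text{for }|y-x|\le|w|.
\]

*Then \(w=u+z\), where*

\[
|u|\le|w|,\qquad D_x(u)\le2\kappa^2\eta|w|^2,\qquad |z|\le\sqrt2\,\kappa|w| .
\]

**Proof.** The gradient of the strongly convex polynomial \(F+\frac\eta2|\cdot|^2\) is a diffeomorphism of \(\mathbb R^s\). So the equation

\[
\nabla F(x+u(\tau))-\nabla F(x)+\eta u(\tau)=\tau\eta w
\]

defines a smooth curve with \(u(0)=0\) and \(u'(\tau)=R_\eta(x+u(\tau))w\). In particular, \(|u(\tau)|\le|w|\) on \([0,1]\). Put

\[
\bar R=\int_0^1R_\eta(x+u(\tau))\,d\tau,\qquad u=u(1)=\bar Rw,\qquad z=(I-\bar R)w .
\]

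We have \(0\preceq\bar R\preceq I\), \(\|\bar R-R_\eta(x)\|\le\kappa^2\) and \(I-R_\eta(x)\preceq H(x)/\eta\). Therefore

\[
|z|^2\le w^T(I-\bar R)w\le2\kappa^2|w|^2 .
\]

Finally, \(\nabla D_x(u)=\eta z\), so convexity gives

\[
D_x(u)\le\eta z^Tu=\eta\,w^T(I-\bar R)\bar Rw\le2\kappa^2\eta|w|^2.\qquad∎
\]

**Theorem 3.1.** *Let \(F\) be a convex polynomial of degree at most \(m\) on \(\mathbb R^s\), and let \(\varepsilon,t>0\). Put*

\[
\|u\|_x^2=u^TH(x)u+\varepsilon|u|^2 .
\]

*Except with probability \(C_mst\), where \(C_m\) depends only on \(m\), the point \(x=g\) satisfies*

\[
D_x(u)\le\|u\|_x^2\qquad\text{for all } u \text{ with } |u|\,\|u\|_x\le\sqrt\varepsilon\,t^2. \tag{3.5}
\]

**Proof.** Set

\[
L=200A^2,\qquad\kappa=\frac1{35\sqrt A\,L^2},\qquad \eta_j=\frac{4^{j+1}\varepsilon}{\kappa^2},\qquad r_j=2^{1-j/2}Lt\quad(j\ge0).
\]

By Lemma 3.2, except with probability \(720d\kappa^{-2}\sum_jr_j=C_mst\), the point \(x=g\) satisfies

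\[
\|R_{\eta_j}(y)-R_{\eta_j}(x)\|\le\kappa^2\qquad\text{for all } j\ge0 \text{ and } |y-x|\le r_j. \tag{3.6}
\]

We show that (3.6) implies (3.5) by considering a smallest counterexample.

Suppose that (3.5) fails, and let

\[
S=\{u\ne0:D_x(u)\ge\|u\|_x^2\}.
\]

Since \(D_x(u)=\frac12u^TH(x)u+O(|u|^3)\), the set \(S\) avoids a neighborhood of zero and is closed. Choose \(v\in S\) minimizing \(|v|\,\|v\|_x\). Then \(|v|\,\|v\|_x\le\sqrt\varepsilon t^2\). Choose \(j\ge0\) with

\[
4^j\varepsilon\le\|v\|_x^2/|v|^2<4^{j+1}\varepsilon .
\]

It follows that \(|v|\le2^{-j/2}t\). The vector \(w=2Lv\) therefore satisfies

\[
|w|\le r_j,\qquad w^TH(x)w\le\kappa^2\eta_j|w|^2\le4\|w\|_x^2 .
\]

By (3.6) and Lemma 3.4, we can write \(w=u+z\) with

\[
|u|\le|w|,\qquad D_x(u)\le8\|w\|_x^2,\qquad|z|\le\sqrt2\kappa|w| .
\]

From (3.3),

\[
\|u\|_x^2\le2AD_x(u)+\varepsilon|w|^2\le17A\|w\|_x^2,
\]

and so \(\|z\|_x\le6\sqrt A\,\|w\|_x\). Consequently

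\[
|z|\,\|z\|_x\le24\sqrt{2A}\,\kappa L^2\,|v|\,\|v\|_x<|v|\,\|v\|_x .
\]

By minimality, \(z\notin S\). Thus \(D_x(z)\le\|z\|_x^2\le36A\|w\|_x^2\). Since \(Lv=(u+z)/2\), convexity gives

\[
D_x(Lv)\le22A\|w\|_x^2=88AL^2\|v\|_x^2 .
\]

Now (3.4) yields

\[
D_x(v)\le\Big(\frac12+\frac{88A^2}{L}\Big)\|v\|_x^2<\|v\|_x^2,
\]

which contradicts \(v\in S\). ∎

**Theorem 3.2** (Main Theorem). *Let \(F\) be a convex polynomial of degree at most \(m\) on \(\mathbb R^s\). For all \(a,t>0\),*

\[
\mathbb P\big\{\text{some unit } v \text{ has } F_m(v)\ge a \text{ and } v^T\nabla^2F(g)v\le at^{m-2}\big\}\le C'_m\,st,
\]

*where \(C'_m\) depends only on \(m\).*

**Proof.** Let \(\varepsilon=at^{m-2}\) and \(\ell=(3A)^{1/(m-2)}\). If such a \(v\) exists, put \(u=\ell tv\). Then \(\|u\|_g^2\le2\varepsilon\ell^2t^2\), while (3.3) gives

\[
D_g(u)\ge a\ell^mt^m/A=3\varepsilon\ell^2t^2 .
\]

Also \(|u|\,\|u\|_g\le\sqrt{2\varepsilon}\,\ell^2t^2\). So (3.5) fails with \(2^{1/4}\ell t\) in place of \(t\), and Theorem 3.1 applies. ∎

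When \(F\) grows in every direction, we can also count the small eigenvalues, with an explicit constant. Bounds of this kind are called Wegner estimates in spectral theory. The proof uses the classical device of touching a graph from below by a paraboloid.

**Theorem 3.3.** *Let \(F\) be as above, and let \(\varepsilon,t>0\). Suppose that \(D_x(u)\ge\varepsilon t^2/2\) for all \(x\) and all \(|u|=t\). Then the expected number of eigenvalues of \(H(g)\) below \(\varepsilon\) is at most \(3(m-2)st\).*

**Proof.** For each \(x\), the function \(D_x(u)-\varepsilon|u|^2/2\) vanishes at zero and is nonnegative for \(|u|=t\). It therefore attains its minimum over \(|u|\le t\) at some interior point \(u_x\). There,

\[
H(x+u_x)\succeq\varepsilon I .
\]

Fix \(\varepsilon'<\varepsilon\). It follows that \(p=\det(H-\varepsilon'I)\) is not identically zero.

Suppose that \(p(x)\ne0\) and that \(H(x)\) has exactly \(k(x)\) eigenvalues below \(\varepsilon'\). Each of the \(k(x)\) smallest eigenvalues takes the value \(\varepsilon'\) somewhere on the segment from \(x\) to \(x+u_x\). At a point where \(H-\varepsilon'I\) has a kernel of dimension \(j\), its determinant vanishes to order at least \(j\). Hence \(p\) has at least \(k(x)\) zeros on this segment, counted with multiplicity.

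Apply Lemma 3.1 to \(p\) with \(r=2t\). By (3.1) and (3.2), \(J(x)\ge k(x)\log2\). Thus \(\mathbb E\,k(g)\le2dt/\log2<3dt\). Now let \(\varepsilon'\uparrow\varepsilon\). ∎

For \(F=Q\), we have the familiar uniform convexity of quartic forms (see, for example, [4]):

\[
D_x(u)=\tfrac12T[(x+u/3)^2u^2]+\tfrac1{36}T[u^4]\ge\tfrac{\alpha}{36}|u|^4 .
\]

The same lower bound holds for every translate of \(Q\). Under Assumption 2, Theorem 3.3 therefore gives, for every \(x_0\in N\),

\[
\mathbb P\{\lambda_{\min}(\nabla^2Q(x_0+g))<\alpha t^2/18\}\le6st. \tag{3.7}
\]

We can now answer the question of Section 1. Let \(\sigma\) be the least positive eigenvalue of \(G\).

**Theorem 3.4** (Conditioning Theorem). *Let Assumption 1 hold, and let \(\hat f\) be generated by Algorithm 2.1.*

(1) *There is an absolute constant \(C\) such that, for all \(a,\tau>0\),*

\[
\mathbb P\{\text{some unit } v\in N \text{ has } T[v^4]\ge a \text{ and } v^TKv\le a\tau^2\}\le Cs^{3/2}\tau .
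\]

(2) *Let Assumption 2 also hold, and let \(0<\delta<1\). With probability at least \(1-\delta\),*

\[
\gamma\ge\frac{\alpha\delta^2}{72^2s^3}. \tag{3.8}
\]

(3) *If \(\lambda\le\sigma/(2\beta)\), then \(\nabla^2\hat f(x^*)\succeq\frac12\lambda\gamma I\). In particular, under Assumption 2 and with \(\lambda=\sigma/(2\beta)\), we have with probability at least \(1-\delta\)*

\[
\operatorname{cond}\nabla^2\hat f(x^*)\le6\cdot72^2\,\frac{\|G\|}{\sigma}\,\frac\beta\alpha\,\frac{s^3}{\delta^2}.
\]

**Proof.** Realize \(\theta\) as \(g/|g|\). The event \(|g|^2\le2s\) is independent of \(\theta\) and has probability at least \(1/2\). On this event, (2.2) gives

\[
v^T\nabla^2Q(g)v\le2s\,v^TKv\qquad(v\in N).
\]

Part (1) follows from Theorem 3.2 for \(Q\), with \(a/12\) in place of \(a\) and \(t=\sqrt{24s}\,\tau\). In the same way, (3.7) with \(x_0=0\) and \(t=6\sqrt s\,\tau\) gives

\[
\mathbb P\{\gamma<\alpha\tau^2\}\le72s^{3/2}\tau,
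\]

which proves (2).

For (3), write \(y=v+w\) with \(v\in N\) and \(w\perp N\). Since \(K\succeq0\), we have \(y^TKy\ge\frac12v^TKv-w^TKw\). Using (2.2) and \(\gamma\le\beta\), we obtain

\[
y^T(G+\lambda K)y\ge(\sigma-\lambda\beta)|w|^2+\tfrac12\lambda\gamma|v|^2\ge\tfrac12\lambda\gamma|y|^2 .
\]

Also \(\|G+\lambda K\|\le\frac32\|G\|\). Combining these bounds with (3.8) completes the proof. ∎

The experiment in [5] uses uniform entries in place of Gaussian ones. A uniform \(q\) can be treated as well, for any admissible \(P\), at the cost of a higher power of \(s\).

**Corollary 3.1.** *Let Assumptions 1 and 2 hold. Fix \(P\) such that \(M=P^TU\) is nonsingular, and let \(q\) be uniform on \([0,1]^s\). For \(0<\delta<1\), with probability at least \(1-\delta\),*

\[
\gamma\ge\frac{c\,\alpha\delta^2}{(\operatorname{cond}M)^4\,s^5\log(4s)},
\]

*where \(c>0\) is an absolute constant.*

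**Proof.** The convex form \(\tilde Q(q)=Q(M^{-1}q)\) satisfies (3.7) with \(\tilde\alpha=\alpha/\|M\|^4\) in place of \(\alpha\). Let \(X\) be uniform on \([-1/s,1+1/s]^s\) and independent of \(g\). Put \(\rho=1/(s\sqrt{2\log(4s)})\).

With probability at least \(1/2\), all coordinates of \(\rho g\) have modulus at most \(1/s\). Hence the density of \(X+\rho g\) on \([0,1]^s\) is at least \(\frac12(1+2/s)^{-s}>1/15\). Conditioning on \(X\), and using homogeneity and (3.7), we obtain

\[
\mathbb P\{\lambda_{\min}(\nabla^2\tilde Q(q))<\tilde\alpha\tau^2\}\le15\cdot26\,s\tau/\rho .
\]

Outside this event, \(T[\mu^2v^2]\ge\tilde\alpha\tau^2|Mv|^2\) for all \(v\in N\). As \(|\mu|^2\le s\|M^{-1}\|^2\), it follows that

\[
\gamma\ge\frac{\alpha\tau^2}{s(\operatorname{cond}M)^4}.
\]

Take \(\tau=\delta\rho/(390s)\). ∎

## 4. Examples

**Example 4.1 (sharpness).** Let \(F(x)=\sum_{i=1}^sx_i^m\) and \(a=1\). Taking coordinate vectors for \(v\), we see that the event in Theorem 3.2 occurs whenever \(m(m-1)|g_i|^{m-2}\le t^{m-2}\) for some \(i\). By independence, this has probability at least \(c_m\min\{1,st\}\). Thus Theorem 3.2, and with it Theorem 3.1, is optimal up to a factor depending only on \(m\).

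For the model, let \(s\ge2\) and

\[
f(x_0,x_1,\dots,x_s)=\tfrac12x_0^2+\tfrac1{24}(x_1^4+\dots+x_s^4).
\]

Then \(\alpha=1/s\), \(\beta=1\) and \(\gamma=\min_{1\le i\le s}\theta_i^2\). Write \(\theta=g/|g|\). The inequality \(\gamma\le\tau^2\) holds if both of the following independent events occur:

- one of the first \(\lfloor s/2\rfloor\) coordinates of \(g\) has modulus at most \(\tau\sqrt s/4\);
- the vector of the remaining coordinates has norm at least \(\sqrt s/4\).

The second event has probability at least \(1/4\) by the Paley–Zygmund inequality. Therefore

\[
\mathbb P\{\gamma\le\tau^2\}\ge c\min\{1,s^{3/2}\tau\}.
\]

The minimum defining \(\gamma\) is attained at a coordinate vector, for which \(T[v^4]=1\). So Theorem 3.4(1) is optimal up to an absolute constant.

In this example, \(\gamma\le\alpha\delta^2/s^2\) with probability at least \(c\delta\). Hence the factor \(\delta^2\) in (3.8) is optimal, and \(s^3\) cannot be replaced by a power smaller than \(s^2\). We have not determined the best power of \(s\) in (3.8).

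**Example 4.2 (the Hessian structure is needed).** The matrix \(B(x)=xx^T\) is positive semidefinite and quadratic in \(x\). The expression \(v^TB(x)v\) is symmetric in \(x\) and \(v\), and \(v^TB(v)v=|v|^4\). Nevertheless, \(B(x)\) is singular everywhere when \(s\ge2\). So these properties of \(T[x^2v^2]\) do not by themselves give any lower bound on \(\gamma\).

**Example 4.3 (the mean Hessian cannot serve as the comparison).** For a convex quartic and a fixed \(v\), the Carbery–Wright inequality gives

\[
v^TH(g)v\ge t^2\,v^T(\mathbb EH(g))v
\]

except with probability \(Ct\). No such statement holds simultaneously for all \(v\), even when \(s=4\).

For \(y,z\in\mathbb R^2\), write \(y\wedge z=y_1z_2-y_2z_1\). For \(b>0\), put

\[
F^{(b)}(y,z)=|y|^4+b^2(y\wedge z)^2+b^4|z|^4 .
\]

The second derivative of \(F^{(1)}\) in the direction \((u,w)\) is at least

\[
4|y|^2|u|^2+4|z|^2|w|^2-4|y||z||u||w|\ge0 .
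\]

So \(F^{(b)}(y,z)=F^{(1)}(y,bz)\) is a positive definite convex form. Its mean curvature in every unit direction \((0,w)\) is at least \(2b^2\). At a point \((y,z)\) with \(y\neq0\), however, its curvature in the direction \((0,y/|y|)\) is at most \(12b^4|z|^2\). For each fixed \(t>0\), it follows that

\[
\mathbb P\{H(g)\succeq t^2\,\mathbb EH(g)\}\to0\qquad\text{as } b\to0 .
\]

This is why Theorem 3.2 compares the curvature with the leading form \(F_m\).
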